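# Fuller's phenomenon in optimal recovery on Hölder classes of large non-integer order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact minimax constant and the optimal kernel for sup-norm estimation on a Hölder class of order $\beta=m+\alpha$, $0<\alpha\le1$, come from the solution of an optimal recovery problem. For every real $\beta>2$ we construct a self-similar extremal of this problem on a half-line. For $\alpha$ bounded away from zero and all sufficiently large $m$, we prove that the solution itself is asymptotic to this extremal at the ends of its support. Its knots and side lobes then form asymptotically geometric sequences, as in Fuller's solution for $\beta=2$.

## 1. Introduction

Suppose that a function $f$ is observed in the regression model
$$y_{in}=f(i/n)+\xi_{in},\quad i=1,\dots,n,\tag{1}$$
with i.i.d. Gaussian errors, and that it belongs to the Hölder class
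$$\Sigma(\beta,L)=\{f:\ |f^{(m)}(t)-f^{(m)}(t')|\le L|t-t'|^\alpha\},\quad \beta=m+\alpha,\quad 0<\alpha\le1.\tag{2}$$
Korostelev (1993) and Donoho (1994) found the exact asymptotics of the minimax risk in the uniform norm. The constant, and the optimal kernel $K_\beta=x_\beta/\int x_\beta$, are expressed through the unique solution $x_\beta$ of the optimal recovery problem
$$\int_{-\infty}^\infty x^2(t)dt\to\inf,\quad x(0)=1,\quad x\in\Sigma(\beta,1).\tag{3}$$

For $\beta\le1$ the solution is $(1-|t|^\beta)_+$. For $\beta=2$ it is a quadratic spline whose knots accumulate geometrically at the ends of a finite interval (Fuller (1960), Zhao (1997)). Leonov (1997) proved that $x_\beta$ has compact support $[-T_\beta,T_\beta]$ for all $\beta>1$, and Leonov (1999) established the identity $\int x_\beta^2/\int x_\beta=2\beta/(2\beta+1)$. The work closest to ours is Zelikin (2002), where the half-line problem with a Hölder first derivative is shown to have switchings that accumulate at the end of the support. Self-similar extremals for integer $\beta$ are studied in Zelikin and Borisov (1994).

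We know of no published description of the oscillations of $x_\beta$ for non-integer $\beta>2$. The constraint (2) is then non-local, so the maximum principle does not reduce (3) to an ordinary differential equation.

In Theorem 1 we construct, for every $\beta>2$, an extremal $X$ on the half-line with $X(\rho r)=-\rho^\beta X(r)$ for some $\rho\in(0,1)$. Theorem 2 is the main result. Given $\alpha_0>0$, it states that for $\alpha\ge\alpha_0$ and $m\ge m_0(\alpha_0)$, after a dilation of $X$,
$$x_\beta(T_\beta-r)=X(r)+O(r^{11\beta/10}),\quad r\downarrow0.\tag{4}$$
It also describes $x_\beta^{(m)}$ on the whole support. These values of $\beta$ form a set of asymptotic density one. The threshold $m_0$ is not explicit, and we do not prove (4) for the remaining $\beta$.

For large $m$, the function dual to $x_\beta$ is a sinusoid with a slowly varying complex amplitude. Differentiation of order $2m+2$ acts on this amplitude as a shift in the complex plane. The resulting difference equation has an explicit solution, and all solutions of moderate growth of its linearization come from symmetries. We use this to construct an exact solution, which convexity identifies with $x_\beta$. Three classical ideas enter the proof: the Korneichuk–Stechkin inequality (Korneichuk (1991), Bagdasarov (1998)), harmonic balance for relay systems (Tsypkin (1984)), and decay estimates by compactness (Giaquinta (1983)).

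Section 2 introduces the dual equation. The theorems are proved in Section 3, and Section 4 gives two numerical illustrations.

## 2. Preliminaries: the dual equation.

Throughout, $\beta>2$, $N=m+1$, $\gamma=N+\beta=2N-1+\alpha$, and $\delta$ is the unit mass at zero.

An interval between consecutive simple zeros of a function $P$ is called an *arch* if $P'$ has exactly one zero in it, and this zero is simple. For $t$ in an arch, let $\ell(t)$ be the length of the subinterval on which $|P|\ge|P(t)|$, and put
$$V[P](t)=\alpha\,\ell(t)^{\alpha-1}\operatorname{sign}P(t).$$
On an arch of length $h$, the function $|V[P]|$ is a rearrangement of $\alpha l^{\alpha-1}$, $0<l<h$. Hence
$$\int_E|V[P]|\,dt\le|E|^\alpha\tag{5}$$
for measurable subsets $E$ of the arch, with equality for the intervals $\{|P|\ge y\}=[t_-(y),t_+(y)]$. If $w\in\Sigma(\alpha,1)$, then
$$-\int_{\rm arch}P'w\,dt=\pm\int_0^{\max|P|}[w(t_+)-w(t_-)]dy\ \le\ J(P):=\int_0^{\max|P|}(t_+-t_-)^\alpha dy,\tag{6}$$
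with equality when $w'=V[P]$. This is the Korneichuk–Stechkin inequality. The dual equation is
$$(-1)^NP^{(2N)}+V[P]=\kappa\,\delta^{(N)}.\tag{7}$$

**Lemma 1.** Let $P\in C^2(\mathbb R)$ vanish outside $(-T,T)$. Suppose that this interval is a union of arches and that (7) holds in it with $\kappa>0$. If $x=\kappa\delta-(-1)^NP^{(N)}$ belongs to $\Sigma(\beta,1)$, then $x(0)>0$ and $x_\beta(t)=x(x(0)^{1/\beta}t)/x(0)$.

*Proof.* For $f\in\Sigma(\beta,1)$ we have $\kappa f(0)-\int xf=-\int P'f^{(m)}$. Since $x^{(N)}=V[P]$, (6) shows that this expression is maximal and positive at $f=x$. Thus $x(0)>0$. Moreover, $f(0)=x(0)$ implies $\int xf\ge\int x^2$, and so $\int f^2\ge\int x^2$. It remains to rescale. □

**Lemma 2.** In a neighbourhood of $\cos$ in $C^8[-2,2]$, the functional $J$ has four continuous derivatives, bounded uniformly in $\alpha$. If $t_\pm$ are the ends of the arch, then
$$J'(P)\varphi=\int_{t_-}^{t_+}V[P]\varphi\,dt,\qquad J''(P)(\varphi,\varphi)\ge\frac\alpha5\,[\varphi^2(t_-)+\varphi^2(t_+)].\tag{8}$$
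With $b=2J(\cos)/\pi$,
$$J'(\cos)\cos=J''(\cos)(\sin,\sin)=\frac{\pi b}2,\quad J'(\cos)\sin=0,\quad J''(\cos)(\cos,\cdot)=0.\tag{9}$$

*Proof.* Write $P=M(1-w^2)$, where $M=\max P$ and $w$ is increasing. By Taylor's formula at the maximum and the implicit function theorem, the inverse function $\tau(w)$ is jointly $C^6$ in $(P,w)$, and $\tau'>0$. Smoothness follows from
$$J(P)=2M\int_0^1w^{1+\alpha}\Big(\int_{-1}^1\tau'(w\xi)d\xi\Big)^\alpha dw.$$
Differentiating $P(t_\pm(y))=y$ gives the formula for $J'$.

Let $P_+^*$ be the decreasing rearrangement of $P_+$. The functional
$$J(P)-\frac\alpha4\int P_+=\int_0^4P_+^*(l)\Big(\alpha l^{\alpha-1}-\frac\alpha4\Big)dl$$
is convex, because the weight is non-negative and non-increasing. The second derivative of $\int P_+$ is $\sum\varphi^2(t_\pm)/|P'(t_\pm)|$, which proves (8). Homogeneity and translation invariance give (9). □

## 3. Main results.

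We first construct the limiting profile. The lemmas that follow it lead to Theorem 2.

**Theorem 1.** For every $\beta>2$ there are $\rho\in(0,1)$ and $X\in\Sigma(\beta,1)$ such that:

(a) $X(r)=0$ for $r\le0$, and $X(\rho r)=-\rho^\beta X(r)$;

(b) the positive zeros of $X$ are simple and form a geometric progression with ratio $\rho$;

(c) $\int_0^{r_0}f^2\ge\int_0^{r_0}X^2$ whenever $r_0>0$ and $f\in\Sigma(\beta,1)$ coincides with $X$ on $[r_0,\infty)$.

*Proof.* We solve (7) on $r>0$, with $\kappa=0$, in the form
$$S_0(r)=r^\gamma\psi(\vartheta),\quad V[S_0](r)=r^{\alpha-1}v(\vartheta),\quad \vartheta=\Omega\log r.$$
Here $\psi$ and $v$ are antiperiodic, that is, they change sign under a shift by $\pi$. The equation becomes
$$Q\psi=(-1)^{N-1}v,\qquad Q=\prod_{l=0}^{2N-1}\Big(\Omega\frac d{d\vartheta}+\alpha+l\Big).$$

Let $\mathcal K$ be the set of probability densities $w$ on $[0,1]$ with $\int_Ew\le|E|^\alpha$ for all measurable $E$. It is convex and weakly compact in $L_1$. Taking complements shows that $w\ge\alpha$ a.e. Given $\Omega$ and $w$, put $h=e^{\pi/\Omega}-1$ and define $v$ on $(0,\pi)$ by
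$$r^{\alpha-1}v(\vartheta)=h^{\alpha-1}w((r-1)/h).$$
Let $\psi_0$ be the antiperiodic solution of $Q\psi_0=v$.

The derivative of order $2N-1$ of $r^\gamma\psi_0$ is strictly monotone for $0\le\vartheta\le\pi$. Its zeros therefore form one class modulo $\pi$. By Rolle's theorem the same holds for all lower derivatives, and their zeros are simple. In particular, the half-line is a union of arches of $r^\gamma\psi_0$. Let $w^*\in\mathcal K$ be $|V[r^\gamma\psi_0]|$ on an arch, rescaled to a density on $[0,1]$.

The first harmonic of $v$ is a positive multiple of $\sin(\vartheta-\phi)$ with $|\phi|<\pi/2$. For $\Omega\ge1$, the bound $w\ge\alpha$ gives $|\phi|\le\pi/2-c\alpha$, where $c>0$ is absolute. The same observation applied to $\psi_0$ gives a unique $\Theta$ such that $\psi_0>0$ on $(\Theta,\Theta+\pi)$ and
$$\Theta=\sum_{l=0}^{2N-1}\arctan\frac\Omega{\alpha+l}+\phi+\phi',\qquad|\phi'|<\pi/2.\tag{10}$$
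Both $\Theta$ and $w^*$ depend continuously on $(\Omega,w)$, since $\psi_0$ does so in $C^2$.

As $N\ge3$, (10) gives $\Theta<(N-1)\pi$ at some small $\Omega_1$ and $\Theta>(N-1)\pi$ at some large $\Omega_2$, for all $w$. Apply the Schauder–Tychonoff theorem to
$$(\Omega,w)\mapsto(\Omega+(N-1)\pi-\Theta,\ w^*),$$
with the first coordinate projected onto $[\Omega_1,\Omega_2]$. At a fixed point $\Theta=(N-1)\pi$ and $w^*=w$. Hence $\psi=(-1)^{N-1}\psi_0$ gives the required $S_0$.

Put $\rho=e^{-\pi/\Omega}$ and $X=-S_0^{(N)}$, extended by zero. Then (a) and (b) hold.

By (5), $u=X^{(m)}$ satisfies the Hölder condition inside each arch. It is monotone there, and $u(\rho r)=-\rho^\alpha u(r)$. Its range on an arch $[r_1,r_2]$ therefore contains all its earlier values. Let $r<r_1\le r'\le r_2$, and choose $r''$ in the arch with $u(r'')=u(r)$. If $r''\le r'$, then $|u(r')-u(r)|\le(r'-r)^\alpha$. Otherwise $|u(r')-u(r)|\le|u(r_1)-u(r)|$, and the cases already treated apply to $r_1$ as the right end of the preceding arch. Thus $X\in\Sigma(\beta,1)$.

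Finally, $(-1)^NX^{(N)}=V[S_0]$, so (6) gives
$$\int X(f-X)=(-1)^N\int S_0'\,(f-X)^{(m)}\ge0.$$
This proves (c). □

From now on $\alpha\ge\alpha_0>0$ and $N$ is large. Constants and error terms are uniform in $N$ and $\alpha$ unless stated otherwise. Put
$$s=t/N,\quad \eta=N^{-1}\log^3N,\quad W_F(t)=\operatorname{Re}\big(i^Ne^{it}F(s)\big),\quad f^\#(t)=f(t)+(-1)^Nf(-t).$$
We call $f$ *symmetric* if $f(-t)=(-1)^Nf(t)$. Note that the dilations $S_0\mapsto c^{-\gamma}S_0(c\,\cdot)$ preserve the equation and shift $\psi$.

**Lemma 3.** We have $\Omega=\frac2\pi N^2(1+O(1/N))$. Put $T=\Omega$. After a dilation of $S_0$, the function $S(t)=S_0(T-t)$ equals $S_1+S_2$, where
$$S_1(t)=b_N\operatorname{Re}\big(i^Ne^{-i\pi/12}(1-t/T)^{\gamma-iT}\big),\qquad b_N=b+O(1/N),$$
$$|S_1^{(l)}|\le C(1-t/T)^{\gamma-l}\ \ (l\le2N),\qquad |S_2^{(l)}|\le C2^{-N}(1-t/T)^{\gamma-l}\ \ (l\le N+1).$$
The same bounds hold for the corresponding parts of
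$$S_\lambda(t)=e^{\gamma\lambda/T}S_0(e^{-\lambda/T}(T-t))$$
and for their first two derivatives in $\lambda$.

*Proof.* By (10), $\sum_l\arctan((\alpha+l)/\Omega)=\pi+\phi+\phi'$. The right side is less than $2\pi$, so $\Omega\ge cN^2$. It is then at least $c\alpha$, so $\Omega\le CN^2$.

Consequently, on the $k$-th harmonic, a product of $l$ factors of $Q$ has modulus $|k\Omega|^l(1+O(1/N))$. Only odd $k$ occur, and all Fourier coefficients of $v$ are at most $C$ times the first. The $k$-th coefficient of $\psi$ is therefore at most $C|k|^{-2N}$ times the first.

It follows that $\phi'=O(3^{-2N})$, and that on an arch $S_0$ is a multiple of $\sin+O(1/N)$ in the variable $\Omega(r-1)$. By Lemma 2, the first harmonic of $v$ is $\Omega^{1-\alpha}(b\sin\vartheta+O(1/N))$. Thus $\phi=O(1/N)$, which gives the asymptotics of $\Omega$. The first harmonic of $\psi$ has amplitude $\Omega^{-\gamma}(b+O(1/N))$. Termwise differentiation gives the bounds. □

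The limiting amplitudes are
$$A(s)=\frac{b\,B(s)}{4\cosh^2(\pi s/2)},\quad B(s)=\exp\Big(\frac{i\pi}2\int_0^sy\tanh\frac{\pi y}2dy\Big),\quad A_\infty(s)=b\,e^{-\pi s+i\pi s^2/4-i\pi/12}.$$
By Lemma 3, $S_1=W_G$, where $G=A_\infty(1+O(\eta))$ for complex $|s|\le2\log N$.

**Lemma 4.** In the strip $-3<\operatorname{Im}s<1$ the function $A$ is meromorphic and has no zeros. Its only pole there is $-i$, with principal part $b/(\pi(1-is))$. Also $A/A_\infty=1+O(e^{-3\operatorname{Re}s})$ as $\operatorname{Re}s\to+\infty$. Both $A$ and $A_\infty$ satisfy
$$A(s-2i)=-b\,A(s)/|A(s)|,\qquad s\in\mathbb R.\tag{11}$$

*Proof.* The residues of $B'/B$ are integers, and $B$ has a simple zero at $-i$. For $0\le y\le2$, integration by parts gives
$$B(-iy)=\operatorname{sign}(1-y)\,\Big|\cos\frac{\pi y}2\Big|^y\exp\Big(-\int_0^y\log\Big|\cos\frac{\pi v}2\Big|dv\Big).$$
This yields the principal part and $B(-2i)=-4$. Logarithmic differentiation then gives $B(s-2i)=-4\cosh^2(\pi s/2)B(s)$, which is (11). The asymptotics follows from $\frac\pi2\int_0^\infty y(1-\tanh\frac{\pi y}2)dy=\pi/12$. For $A_\infty$, (11) is immediate. □

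The next three lemmas concern waves with slowly varying amplitudes.

**Lemma 5.** Let $1\le l\le2N$, and let $F$ be analytic near
$$\Gamma=\{s-ilz/N:\ |z|\le1,\ \operatorname{Re}z\ge-0.4\}.$$
Then $|W_F^{(l)}(t)|\le C\max_\Gamma|F|$. For $l=2N$,
$$|(-1)^NW_F^{(2N)}(t)-W_{F(\cdot-2i)}(t)|\le CN^{-1}\max_\Gamma|F''|.$$

*Proof.* By Cauchy's formula, the $l$-th derivative of $e^{it}F(t/N)$ is
$$i^le^{it}\,\frac{l!}{l^l}\,\frac1{2\pi i}\oint e^{lz}z^{-l-1}F(s-ilz/N)dz,$$
where the contour bounds the indicated set of $z$. On its straight part $|e^z/z|<2<e$, and on its circular part $|e^z/z|=e^{\cos\arg z}$. By Stirling's formula, the measure acting on $F$ has bounded variation, and its absolute second moment about $z=1$ is $O(1/l)$. It integrates both $1$ and $z$ to $1$. Now apply Taylor's formula at $z=1$. □

Fix a real polynomial $p$ such that $p$ vanishes to order 300 at $0$ and $1-p$ vanishes to order 300 at $1$. With $N_1=\lfloor N/100\rfloor$, put
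$$\mu(\nu)=p\Big(\frac{\nu^{2N_1}}{1+\nu^{2N_1}}\Big),\quad \mu_*(y)=p\Big(\frac1{1+e^{-y/50}}\Big),\quad A_0(s)=\frac b{\pi(1-is)}\int e^{(is-1)y}\mu_*'(y)dy.$$
In the strip of Lemma 4, $A-A_0$ is analytic, and $A_0=O(e^{-10|\operatorname{Re}s|})$ at infinity. Let $k_1$ and $k_2$ have the Fourier transforms $(i\nu)^N(1-\mu)$ and $(i\nu)^{-N}\mu$. Then $k_2^{(2N)}=\delta^{(N)}-k_1$.

**Lemma 6.** (a) The Fourier multipliers $(i\nu)^l(1-\mu)$ and $(i\nu)^{-l}\mu$, $0\le l\le N+1$, are uniformly bounded in the norms $\|e^{\pm10|s|}f\|_{L_2}$. Moreover, $|k_2^{(l)}(t)|\le Ce^{-10|s|}$ for $|t|\ge1$ and $l\le2N$.

(b) For $|s|\le2\log N$, together with eight derivatives in $t$,
$$(-1)^NbNk_2=W_{A_0}+O(N^{-1}e^{-9|s|}),\qquad -bNk_1=W_{A_0(\cdot-2i)}+O(N^{-1}e^{-9|s|}).$$

*Proof.* In the strip $|\operatorname{Im}\nu|\le10/N$ and in the sector $|\arg\nu|\le10/N$, the function $\mu$ is analytic, and
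$$|\mu|\le C\min(1,|\nu|^{5N}),\qquad |1-\mu|\le C\min(1,|\nu|^{-5N}).$$
Plancherel's theorem on the edges of the strip gives boundedness with the weights $e^{\pm10s}$, and hence with $e^{\pm10|s|}$. All these multipliers except $\mu$ itself are also bounded in $L_2$ on the edges. Off the origin, every $k_2^{(l)}$ with $l\le2N+1$ coincides up to sign with one of their kernels. Sobolev's inequality completes (a).

For (b), substitute $\nu=e^{y/N}$:
$$k_2(t)=\frac1{\pi N}\operatorname{Re}\,i^{-N}\int\exp(ite^{y/N}-y+y/N)\,\mu(e^{y/N})dy.$$
Move the contour to $\operatorname{Im}y=10\operatorname{sign}s$. The part $|\operatorname{Re}y|>N^{1/4}$ is $O(e^{-N^{1/4}/2})$. On the rest, use $te^{y/N}=t+sy+O(|s||y|^2/N)$ and $2N_1/N=1/50+O(1/N)$. Integration by parts identifies the limiting integral with $\pi A_0/b$. The calculation for $k_1$ is the same, and each differentiation adds a factor $ie^{y/N}$. □

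**Lemma 7.** Let $c_{k+1}-c_k=\pi+O(\varepsilon)$, where $1/N\le\varepsilon=o(1)$. Let $z(s)$ be Lipschitz and supported inside a bounded open interval $I$. If a bounded linear functional $\Lambda$ on $C^8[-2,2]$ vanishes on $\cos$ and $\sin$, then
$$\Big|\frac1N\sum_k(-1)^kz(c_k/N)\,\Lambda f(c_k+\cdot)\Big|\le C\varepsilon\max_{l\le N}\|f^{(l)}\|_{L_2(I,ds)}.$$

*Proof.* Let the maximum be $1$, and put $\bar f(\xi)=N^{-1}\sum(-1)^kz(c_k/N)f(c_k+\xi)$. For $l\le N-2$ and bounded $\xi$, Sobolev's inequality and a shift of the index give
$$\bar f^{(l)}(\xi)=O(1),\qquad \bar f^{(l)}(\xi+\pi)+\bar f^{(l)}(\xi)=O(\varepsilon).$$
Expand $\bar f$ on $[0,\pi]$ in the basis $e^{ik\xi}$, $k$ odd. Repeated integration by parts bounds the coefficients with $|k|\ge3$ by $C\varepsilon/|k|$. The same holds for the first nine derivatives of $\bar f$. Thus $\bar f$ is within $O(\varepsilon)$ of a combination of $\cos$ and $\sin$ in $C^8[-2,2]$. □

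We now define norms adapted to $S$. For integer $j$ put
$$\omega_j=e^{N|j|/T},\quad \tau_j=T(1-1/\omega_j)\operatorname{sign}j,\quad D_{[j]}(t)=\omega_j^\gamma D(\tau_j+t/\omega_j).$$
This change of variables preserves (7) away from the origin. The $j$-th *block* is the interval corresponding to $|t|\le N$. The blocks cover $(-T,T)$, neighbouring blocks overlap by about a half, and $\omega_j^\gamma=e^{(\pi+O(1/N))|j|}$. Put
$$\|D\|_j=\max_{l\le N}\Big(\frac1N\int_{-N}^N|D_{[j]}^{(l)}|^2dt\Big)^{1/2},\qquad |D|_j=\|D_{[j]}\|_{C^8[-N,N]}\le C\sqrt N\,\|D\|_j.$$
For a distribution $f$ we write $f\prec\varepsilon_j$ if
$$|\langle f,\varphi\rangle|\le\sum_j\varepsilon_jN\omega_j^{-\gamma-\alpha}\|\varphi\|_j\quad\text{for all }\varphi\in C_0^\infty(-T,T).$$
The factor $\omega_j^{-\gamma-\alpha}$ is the one by which the weak form of (7) rescales.

Our cut-off functions must withstand $2N$ differentiations. Let $M=\lceil N^{3/2}\rceil$, $R=N\sqrt M$, and
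$$g(t)=(1-t^2/R^2)_+^M,\quad \chi(t)=\int_{-\infty}^tg\Big/\int g,\quad \zeta(t)=\chi(t+2R)-\chi(t-2R).$$
Cauchy's estimate on discs of radius $4N$ gives $|g^{(l)}|\le C\,l!\,(4N)^{-l}e^{-s^2/3}$ for $l\le2N$. By Leibniz's rule, multiplication by $g$, $\chi$ or $\zeta$ preserves bounds on derivatives up to any order $l\le2N$, with a uniform constant. Moreover,
$$\mathcal CY:=(\chi Y)^{(2N)}-\chi Y^{(2N)}\prec Ce^{-j^2/4}\|Y\|_j.\tag{12}$$
For $|\operatorname{Re}s|\le2\log N$ and $|\operatorname{Im}s|\le3$ we have
$$\chi(Ns)=\chi_*(s)+O\big(N^{-1}e^{-(\operatorname{Re}s)^2/4}\big),\qquad \chi_*(s)=\pi^{-1/2}\int_{-\infty}^se^{-y^2}dy.$$

Define the symmetric approximate solution
$$P_a=P_0+\zeta W_F+(\chi S)^\#,\qquad P_0=(-1)^NbN\zeta k_2,$$
$$F(s)=A(s)-A_0(s)-\chi_*(s)A_\infty(s)-\chi_*(-s)\overline{A_\infty(-\bar s)}.$$

**Lemma 8.** (a) $P_a=W_A+O(\eta|A|)$, with eight derivatives, for $|s|\le\log N$. Also $|P_a-S|_j\le Ce^{-2j}$ for $j\ge0$. Hence $(-T,T)$ is a union of arches of $P_a$. In block coordinates each of them is, up to a shift and a factor of order one, within $O(\eta)$ of $\cos$ in $C^8[-2,2]$.

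(b) $(-1)^NP_a^{(2N)}+V[P_a]-bN\delta^{(N)}\prec CN^{-4/5}e^{-|j|/4}$.

*Proof.* The function $F$ is analytic in the strip of Lemma 4, and $F=O(e^{-3\operatorname{Re}s}|A_\infty|)$ there as $\operatorname{Re}s\to+\infty$. Together with Lemmas 3 and 6 this gives (a).

Since $S$ solves the homogeneous equation, the expression in (b) is $f_1+f_2+(-1)^N(\mathcal CS_2)^\#$, where
$$f_1=V[P_a]-(\chi V[S])^\#,\qquad f_2=(-1)^N\{(P_0+\zeta W_F)^{(2N)}+(\mathcal CS_1)^\#\}-bN\delta^{(N)}.$$
The third term is $\prec C2^{-N}e^{-|j|}$ by (12). We estimate the functions $f_1$ and $f_2$ with a smooth partition of unity subordinate to the blocks.

For $|j|\ge\frac12\log N$ each contributes $O(e^{-2|j|})$. For $f_1$ this follows from (a) and Lemma 2. For $f_2$ it holds pointwise by Lemmas 3, 5 and 6(a).

On the remaining blocks, Lemmas 5 and 6(b) and (11) give
$$f_2=-bW_{A/|A|}+(\chi\,bW_{A_\infty/|A_\infty|})^\#+O(\eta).$$
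On each arch, $V[P_a]$ acts as $\pm J'(\cos)$ and $bW_{A/|A|}$ acts as $\pm b\int_{-\pi/2}^{\pi/2}(\cdot)\cos$, up to $O(\eta)$. By (9) these functionals agree on $\cos$ and $\sin$. Lemma 7 shows that their difference contributes $O(\eta)$. The same applies to $S$ and $A_\infty$. Since $\eta N^{1/8}=O(N^{-4/5})$, (b) follows. □

Let $H(D,\varphi)$ be the sum of $J''(P_a)(D,\varphi)$ over all arches. The linearization of (7) is
$$\langle\mathcal LD,\varphi\rangle=\int D^{(N)}\varphi^{(N)}dt+H(D,\varphi).$$
Translations and dilations of $S$ generate a two-dimensional space $\mathcal Z$. For each $j\ge0$ it has the basis
$$Z_{1j}=(\chi S'/\omega_j)^\#,\qquad Z_{2j}=\big(\chi\,((t-\tau_j)S'-\gamma S)/N\big)^\#.$$

The norm $\|\cdot\|_j$ on $\mathcal Z$ is uniformly equivalent to the norm of the coefficients in this basis. The upper bound follows from Lemma 3. For the lower bound, pass to the limit. When $j\to\infty$, the amplitudes of the basis functions in block coordinates tend to $iA_\infty$ and $(is-2)A_\infty$, up to a common phase. For fixed $j$ the limits are real-analytic, and their behaviour as $s\to\infty$ shows that they are linearly independent.

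The change of basis from $j$ to $l$ has entries at most $(1+|l-j|)e^{N|l-j|/T}$. Therefore, for $Z\in\mathcal Z$,
$$\|Z\|_l\le Ce^{|l-j|/10}\|Z\|_j,\qquad \mathcal LZ\prec Ce^{-2|j|}\|Z\|_j.\tag{13}$$
The second estimate follows from (12) and Lemma 8(a), because $S'$ and $tS'-\gamma S$ solve the linearization at $S$.

**Lemma 9.** Let $N\to\infty$, and let either $j=0$ or $j\to+\infty$. Suppose that, with $l$ as the block index,
$$\|D\|_l\le Ce^{3|l-j|},\qquad \mathcal LD\prec o(1)\,e^{3|l-j|}.$$
Then along a subsequence there are $Z\in\mathcal Z$ with $\|D-Z\|_{j+l}\to0$ for every fixed $l$. If $j=0$, one can take $Z=0$.

*Proof.* Work in the coordinates of block $j$, and write $D$ for $D_{[j]}$. The functions $g$ and $\zeta$ are now used in these coordinates. Along a subsequence $\alpha$ converges, and $P_a=W_{A_*}+o(1)$ in $C^8$ for bounded $s$. Here $A_*=A$ if $j=0$, and otherwise $A_*=e^{i\phi}A_\infty$ with a constant $\phi$.

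On $|t|\le3R$, the derivatives of $D$ up to order $N$ have local $L_2(ds)$ norms $O(e^{7|s|})$. Hence test functions with decay $e^{-10|s|}$ give uniformly small tails in all integrals below. We may assume that
$$2i^{-N}e^{-iNs}D(Ns)\to E(s)\quad\text{weakly in }L_{2,\rm loc}.$$
The local $L_2$ norms of $e=E/A_*$ are $O(e^{3|s|})$.

*Step 1: the limit equation.* Let $\varphi=W_G+o(1)$ in $C^8$ for bounded $s$, where $G$ is Lipschitz, and let $\varphi$ decay as above. By (9), the arch centred near $c_k$ contributes to $H(D,\varphi)$ the main term
$$-(-1)^k\operatorname{Im}(G/A_*)(c_k/N)\;J''(\cos)(D(c_k+\cdot),\sin).$$
By Lemma 7 we may replace $J''(\cos)(\cdot,\sin)$ in the sum by $b\int_{-\pi/2}^{\pi/2}(\cdot)\sin$. This gives
$$\frac1NH(D,\varphi)\to\frac12\operatorname{Re}\int\bar UG\,ds,\qquad U=ib\frac{A_*}{|A_*|}\operatorname{Im}e.\tag{14}$$

Take $\varphi=\zeta W_G$, where $G$ is a complex multiple of a Gaussian density. By Lemma 5,
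$$\int\overline{E(s)}\,G(s-2i)ds+\int\bar UG\,ds=0.$$
Thus the Gaussian mollifications of $E$, evaluated at $s-2i$, equal those of $-U$ at $s$. After multiplication by $e^{-s^2}$, they converge in the Hardy space $H^2$ of the strip $-2<\operatorname{Im}s<0$. So $E$ extends analytically to this strip, and $E(s-2i)=-U(s)$. By Lemma 4, $e$ is analytic in the strip and
$$e(s-2i)=i\operatorname{Im}e(s).\tag{15}$$

*Step 2: solution of (15).* Convolution with a real smooth function of compact support preserves (15), so we may suppose that $e$ is continuous in the closed strip. By the Phragmén–Lindelöf theorem it is $O(e^{3|\operatorname{Re}s|})$ there.

The function $y(z)=-ie(z-2i)$ is real on the real axis. Extended by reflection, it satisfies
$$y(s+2i)+y(s-2i)=2y(s).$$
Hence $y(z+i)-y(z-i)$ extends to an entire function of period $2i$, that is, to a Laurent series in $e^{\pi z}$. Since $3<\pi$, it is constant. Subtracting a linear function from $y$ and repeating the argument shows that $y$ is linear. Therefore
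$$e(s)=ic_1+c_2(is-2),\qquad c_1,c_2\in\mathbb R.\tag{16}$$

If $j=0$, the pole of $A$ forces $e(-i)=0$, so $c_1=c_2=0$. If $j\to\infty$, subtract $Z=c_1Z_{1j}+c_2Z_{2j}$ from $D$. By (13) this preserves the hypotheses. It remains to show that $E=0$ implies strong local convergence to zero.

*Step 3: the $N$-th derivative.* Let $f$ be bounded in $L_2(ds)$ and supported in a fixed interval of $s$. Then
$$\int(\zeta D)^{(N)}f\,dt=(-1)^N\int\zeta D\,(k_1*f)dt+\int(\zeta D)^{(N)}(k_2*f)^{(N)}dt.$$
By Lemma 6, $k_1*f$ and the derivatives of $k_2*f$ up to order $N$ have the required decay. Locally both convolutions are of the form $W_G+o(1)$, with $G$ bounded in $C^1$. The first integral is therefore $o(N)$.

With $\varphi=\zeta\cdot(k_2*f)$, the second integral is $\langle\mathcal LD,\varphi\rangle-H(D,\varphi)+o(N)$. This is $o(N)$ by (14). Since $f$ may depend on $N$, we obtain $D^{(N)}\to0$ in $L_{2,\rm loc}(ds)$.

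*Step 4: the lower derivatives.* Testing with $g^2D$ now gives $H(D,g^2D)=o(N)$. The function $g$ varies by $O(N^{-1}e^{-s^2/3})$ on an arch. Hence (8) gives $\sum D^2(t_k)=o(N)$, where the sum is over the zeros $t_k$ of $P_a$ in any bounded interval of $s$.

The functions $gD$ and $(gD)^{(N)}$ are bounded in $L_2(ds)$. For fixed $K$, the frequencies $|\nu|>1+K/N$ therefore contribute at most $Ce^{-K}N$ to $\|gD\|_{H^1(dt)}^2$. The frequencies $||\nu|-1|\le K/N$ contribute $o(N)$, because $E=0$.

Let $z(s)$ be smooth and supported in an interval of small length $\varepsilon$. It follows that $f=zgD$ is within $o(\sqrt N)$, in $H^1(dt)$, of a function with spectrum in $[-1,1]$. On the support of $z$, the zeros $t_k$ lie within $C\varepsilon+o(1)$ of a lattice $t_*+\pi\mathbb Z$. The sampling theorem gives
$$\int f^2dt=\pi\sum f^2(t_*+k\pi)+o(N)\le C\sum f^2(t_k)+C\varepsilon\int f^2dt+o(N).$$
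Thus $D\to0$ in $L_{2,\rm loc}(ds)$. For the intermediate derivatives, apply Lemma 6(a) to $\zeta D$, using
$$(i\nu)^l=(i\nu)^l(1-\mu)+(i\nu)^{l-N}\mu\cdot(i\nu)^N.\qquad\square$$

Put $f_0=\mathcal LP_0-bN\delta^{(N)}$. By Lemma 6, $f_0\prec Ce^{-|j|}$. Put also
$$\dot Z=(\chi\,\partial_\lambda S_\lambda|_{\lambda=0})^\#=Z_{10}-(N/T)Z_{20}.$$

**Lemma 10.** For large $N$, every symmetric $f\prec e^{-|j|/4}$ can be written as
$$f=\mathcal L(D+\lambda\dot Z)+\sigma f_0,$$
where $D$ is symmetric, the triple $\xi=(D,\lambda,\sigma)$ is linear in $f$, and
$$\|\xi\|:=\sup_je^{|j|/4}\|D\|_j+|\lambda|+|\sigma|\le C.$$

*Proof.* Five consecutive blocks contain more than $N$ zeros of $P_a$. By (8) and polynomial interpolation,
$$\langle\mathcal L\varphi,\varphi\rangle\ge c_N\,\omega_j^{-\gamma-\alpha}\|\varphi\|_j^2\quad\text{for all }j,$$
where $c_N>0$ may depend on $N$. The Riesz representation theorem gives a symmetric solution of $\mathcal LY=f$, linear in $f$, with $\|Y\|_j\le C_Ne^{2|j|}$.

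For $j\ge0$ put
$$d_j=\min_{Z\in\mathcal Z}(\|Y-Z\|_j+\|Y-Z\|_{j+1}),$$
and let $Z_j$ attain the minimum. For $K\ge1$ put
$$w_j=\min(e^{j/4},Ke^{-2j}),\qquad \mathcal M=\|Y\|_0+\sup_jw_jd_j<\infty.$$
Since $\|Z_{j+1}-Z_j\|_{j+1}\le d_j+d_{j+1}$, summation with (13) gives
$$\|Y-Z_j\|_l\le C\mathcal Mw_j^{-1}e^{2|l-j|},\qquad\|Z_j\|_j\le C\mathcal Mw_j^{-1}e^{j/2}.\tag{17}$$

We claim that $\mathcal M\le C$ for all large $N$, uniformly in $K$ and $f$. Otherwise $\mathcal M\to\infty$ along a sequence with $N\to\infty$. Lemma 9 with $j=0$ shows that $Y/\mathcal M\to0$ on every fixed block. Hence $w_jd_j\ge\mathcal M/2$ for some $j\to\infty$. By (13) and (17), $w_j(Y-Z_j)/\mathcal M$ satisfies the hypotheses of Lemma 9 at this $j$. So $w_jd_j/\mathcal M\to0$ along a subsequence, a contradiction.

Letting $K\to\infty$ gives $d_j\le Ce^{-j/4}$. By (13), $Z_j$ converges to some $Z$, and
$$Y=D+Z,\qquad\|D\|_j\le Ce^{-|j|/4},\qquad\|Z\|_0\le C.$$
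This decomposition is unique by (13), and hence linear in $f$.

Apply it to $-f_0$, obtaining $\mathcal L(D_*+Z_*)=-f_0$. Repeat Step 1 of Lemma 9 for $P_0+D_*+Z_*$, using Lemma 6(b). If $E$ is the limiting amplitude, then $E-A_0$ is analytic in the strip and $E(s-2i)=-U(s)$. Thus $e=E/A$ is analytic, satisfies (15), and has $e(-i)=1$. By (16), $e=2-is$.

Since $P_0$ and $D_*$ decay relative to $A$ as $s\to\infty$, it follows that $\|Z_*+Z_{20}\|_0\to0$. We can therefore write $Z=\lambda\dot Z-\sigma Z_*$ with $|\lambda|+|\sigma|\le C$. Then
$$f=\mathcal L(D+\sigma D_*+\lambda\dot Z)+\sigma f_0.\qquad\square$$

**Theorem 2.** For every $\alpha_0\in(0,1]$ there is $m_0$ with the following property. Let $\beta=m+\alpha$, where $m\ge m_0$ and $\alpha_0\le\alpha\le1$, and let $X,\rho$ be constructed as in Theorem 1.

(a) There are knots $t_k$, $k\in\mathbb Z$, increasing from $-T_\beta$ to $T_\beta$, such that $x_\beta^{(m)}$ is strictly monotone on each $[t_k,t_{k+1}]$. Its increments are $\pm(t_{k+1}-t_k)^\alpha$, with alternating signs.

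(b) After a dilation $X\mapsto a^{-\beta}X(a\,\cdot)$, relation (4) holds. For some $c>0$,
$$T_\beta-t_k=c\rho^k\big(1+O(\rho^{k\beta/10})\big),\quad k\to+\infty.$$
The constants in this part depend on $\beta$.

(c) $\log(1/\rho)=\dfrac{\pi^2}{2\beta^2}\,(1+O(1/\beta))$.

*Proof.* Part (c) follows from Lemma 3.

*Step 1: an exact solution of (7).* For $\|\xi\|\le N^{-3/4}$ put
$$P=P_a+D+\sigma P_0+(\chi(S_\lambda-S))^\#,$$
$$\mathcal F(\xi)=(-1)^NP^{(2N)}+V[P]-(1+\sigma)bN\delta^{(N)}.$$
Since $|P-P_a|_j\le CN^{-1/4}$, Lemma 2 applies on every arch of $P$. Measure $\mathcal F$ by the least constant $C$ in $\mathcal F\prec Ce^{-|j|/4}$. Then $\mathcal F(0)=O(N^{-4/5})$ by Lemma 8, and $\mathcal F'(0)$ has a bounded right inverse $\mathcal R$ by Lemma 10.

Apart from terms affine in $(D,\sigma)$, the map $\mathcal F$ consists of
$$(-1)^N(\mathcal CS_\lambda)^\#+V[P]-(\chi V[S_\lambda])^\#.$$
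For $j\ge0$, the difference $P-S_\lambda$ and its first two derivatives in $\lambda$ are $O(e^{-j/4})$ in the norm $|\cdot|_j$. Lemma 2, (12) and the inequality $|D|_j\le C\sqrt N\|D\|_j$ therefore give $\|\mathcal F''\|\le C\sqrt N$.

Hence $\xi\mapsto\mathcal R(\mathcal F'(0)\xi-\mathcal F(\xi))$ is a contraction of the ball. Its fixed point satisfies $\mathcal F(\xi)=0$ and $\|\xi\|\le CN^{-4/5}$. Put $\kappa=(1+\sigma)bN>0$ and $x=\kappa\delta-(-1)^NP^{(N)}$.

*Step 2: the ends of the support.* In this step $N$ is fixed. Near $T$ we have $P=S_\lambda+D$. By (7) and (5), $D_{[j]}^{(2N)}$ is bounded in $L_1[-N,N]$ as $j\to\infty$. So $D_{[j]}$ is bounded in $C^{2N-1}$, and $P^{(l)}=O((T-t)^{\gamma-l})$ for $l\le2N-1$. Thus $P$ extends by zero, and $x\in C^m(\mathbb R)$.

Interpolation with $\|D\|_j=O(e^{-j/4})$ gives $D_{[j]}^{(N)}=O(e^{-j/6})$ uniformly on the block. On block $j$, the distance $r=T-t$ is of order $e^{-Nj/T}$. Since $T/(6N)\ge\beta/10$ for large $N$,
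$$x(T-r)=X(r)+O(r^{11\beta/10})$$
for a dilate of $X$. The zeros of $S_\lambda$ are simple, so the distances of the zeros of $P$ from $T$ are geometric up to a relative error $O(r^{\beta/10})$.

It remains to prove that $u=x^{(m)}$ satisfies the Hölder condition. Lemma 1 then identifies $x$ with a dilate of $x_\beta$, and (a) and (b) follow, with the zeros of $P$ as knots.

*Step 3: the size of $u$.* Let $h_k$ be the length of the $k$-th arch. We show that, uniformly in $k$ as $N\to\infty$,
$$|u|\le(\tfrac12+o(1))h_k^\alpha\quad\text{on the $k$-th arch}.\tag{18}$$

Use block coordinates near a given point $t_*$. The $C^8$ deviations $\varepsilon_k$ of the arches from cosine arches satisfy $\sum\varepsilon_k^2\le CN^{-3/5}$ over a block. Hence $\sum\varepsilon_k=o(1)$ over the window $|t-t_*|\le N^{0.55}$.

Since $u'=V[P]$, on this window $u=u_0+c_0+o(1)$. Here $c_0$ is a constant and $u_0$ is a translate of the antiperiodic primitive of $V[\cos]$, so that $\max|u_0|=\pi^\alpha/2$. Uniformity within each arch follows from Lemma 2 and the equicontinuity given by (5).

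Let $q$ be the $(2N-1)$-fold convolution of the uniform density on $[-\pi,\pi]$, centred at $t_*$. Then $\int qu_0=0$. By Hoeffding's inequality, $q$ has mass $O(e^{-cN^{0.1}})$ outside the window. On its support $|u-c_0|\le CN$. Thus $\int qu=c_0+o(1)$.

On the other hand, $u=\kappa\delta^{(m)}-(-1)^NP^{(2N-1)}$. The integral $\int qP^{(2N-1)}$ is a difference quotient of $P$ with step $2\pi$, taken over a bounded number of blocks. It is therefore $O(\pi^{-2N})$. The term with $\delta^{(m)}$, if it meets the support of $q$, contributes $O(N\pi^{-m})$. Hence $c_0=o(1)$, which proves (18).

*Step 4: the Hölder condition.* Let $t<t'$ lie in the arches $k\le k'$. Note that $h_{k+1}/h_k=1+o(1)$ uniformly.

If $k'=k$, use (5). If $k'=k+1$, the increments of $u$ on the two sides of the common knot have opposite signs, and (5) again suffices.

If $k'=k+2$, suppose for definiteness that $u$ increases on the middle arch, whose length is $h$. Then $u(t')-u(t)\le h^\alpha$. Let $a,a'\le(1+o(1))h$ be the distances of $t,t'$ from this arch. Since $\alpha\ge\alpha_0$,
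$$u(t)-u(t')\le a^\alpha+a'^\alpha-h^\alpha\le a^\alpha+o(1)h^\alpha\le(a+h)^\alpha\le(t'-t)^\alpha.$$

If $k'\ge k+3$, then $t'-t\ge h_{k+1}+h_{k'-1}\ge(1-o(1))(h_k+h_{k'})$. By (18) and concavity,
$$|u(t)-u(t')|\le(1+o(1))\,2^{-\alpha}(h_k+h_{k'})^\alpha\le(t'-t)^\alpha.$$
Points outside $(-T,T)$ are covered by continuity. □

**Corollary 1.** Under the conditions of Theorem 2, the optimal kernel $K_\beta$ changes sign infinitely often. The ratios of the lengths of its consecutive side lobes tend to $\rho$, and the ratios of their heights tend to $\rho^\beta$.

*Proof.* In Step 2 above, interpolation also gives $D_{[j]}^{(N+1)}\to0$ uniformly. The zeros of $X$ are simple by Theorem 1(b). □

**Remark 1.** Under the same conditions, the construction in Theorem 1 determines $\rho$ uniquely, and determines $X$ up to dilation. Indeed, the proof of Theorem 2 applies to any of its fixed points, while $x_\beta$ is unique.

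**Remark 2.** The threshold $m_0$ comes from the compactness argument in Lemma 10. The lower bound on $\alpha$ enters through Lemma 3, estimate (8) and the verification of the Hölder condition. We leave open whether (4) holds for every $\beta>2$.

## 4. Some examples for integer $\beta$.

For $\alpha=1$ we have $V[P]=\operatorname{sign}P$. Then $S_0$ is a spline of degree $2\beta$ which vanishes at its knots $\rho^k$. Integrating from the origin, the condition $S_0(1)=0$ becomes
$$\sum_{l=0}^{2\beta}(-1)^l\binom{2\beta}l\frac1{1+\rho^l}=0.$$
For $\beta=2$ this equation has Fuller's root $\rho\approx0.2421$, whose square is the number $q\approx0.0586$ in Leonov (1999). For $\beta=3$ it has the known root $\rho\approx0.5757$. The leading term in Theorem 2(c) gives $0.291$ and $0.578$, respectively. These values only illustrate the formula: Theorem 2 is not asserted for such small $\beta$.
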